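# Quadratic Optimal Control of Linear Complementarity Systems with one complementarity pair: Existence of solutions and number of switches

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article deals with the quadratic optimal control of linear complementarity systems with one input and one complementarity pair, in any state dimension. The input is assumed to enter the complementarity output, and the multiplier either to enter it or to be penalized. It is proved that an optimal solution exists for all horizons $T$ and all feasible endpoints if and only if there is always one with at most $K(1+T)$ mode switches, where $K$ depends only on the matrices. Both properties are decided by a finite algebraic test. When they fail, existence fails on a relatively open set of feasible endpoints for every small $T$. Examples show that an optimal trajectory can then switch infinitely often, that the bound does not follow from first-order conditions, and that the assumption on the input cannot be dropped.

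## 1 Introduction

We ask how many times an optimal trajectory of a Linear Complementarity System (LCS) changes mode. The problem under study is

$$\min\ J=\frac12\int_0^T\left(x^\top Qx+Uu^2+Vv^2\right)dt,\tag{1}$$

$$\text{subject to }\begin{cases}\dot x=Ax+Bv+Fu,\\ w=Cx+Dv+Eu,\\ 0\le v\perp w\ge0,\\ x(0)=x_0,\quad x(T)=x_T,\end{cases}\tag{2}$$

where $x(t)\in\mathbb R^n$ and $u,v\in L^2(0,T)$ are scalar. *The standing assumptions are that $Q$ is symmetric positive semidefinite, $U>0$, $V\ge0$, $E\ne0$ and $(D,V)\neq(0,0)$.* Controllability is not assumed.

Vieira, Brogliato and Prieur [18], building on [11], derived stationarity conditions and numerical methods for such problems. They assume that an optimal solution exists, and leave existence open. They also prove that a stationary trajectory is optimal among those with the same *history*, that is, the same modes at the same times. It is natural to ask whether an optimal history is finite. The answer is tied to their assumption: if solutions exist for all horizons and feasible endpoints, then there are solutions with finite histories, with a bound independent of the endpoints.

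Non-Zeno results for LCS and piecewise analytic systems [15, 17] do not cover this question, since the extremal flow of (1)(2) is a relay system of arbitrarily high order. Such flows can chatter [19]; see [12] for recent work on convex linear-quadratic problems with a bounded control. For control-affine systems, bounds on the number of switches are known under Sussmann's bracket condition [16], and in low dimension through the second variation [1, 3]. In arbitrary dimension, the generic result of [6] allows iterated accumulations of switches. The second-order theory of [2] concerns extremals already known to be piecewise regular. As for existence, concavity in the state is a classical substitute for convexity [8], and complementarity constraints can be handled by taking controls in Sobolev spaces [10]. We know of no earlier characterization of either property for (1)(2).

The contributions are as follows. Section 2 relaxes the problem and introduces an algebraic condition (S). Section 3 proves that solvability for all feasible data, solvability for a dense set of them, and solvability with at most $K(1+T)$ switches are each equivalent to the failure of (S) (Theorem 1). As in [1], optimality is tested by moving switching times. The difficulty is that the order of the relay is arbitrary and its amplitude is an unknown which may vanish. Both points are handled by extracting a lacunary sequence of switching times. Section 4 contains examples, Section 5 concludes, and three auxiliary lemmas are proved in the Appendix.

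**Notation and definitions** We write $a_+=\max(a,0)$ and $\partial=d/dt$, and $\|\cdot\|$ is the $L^2$ norm. An arc is an absolutely continuous function. A trajectory is *admissible* if it satisfies (2), and $(x_0,x_T)$ is *feasible* if such a trajectory exists. Optimality is always global. The three *modes* are $v>0=w$, $v=0<w$ and $v=w=0$. A time $t\in(0,T)$ is a *switching time* if it has no neighbourhood on which one single mode holds almost everywhere.

## 2 Relaxation and first-order conditions

### 2.1 Preliminaries

Put $W=U/E^2$, $a_w=1/(2\sqrt W)$ and $a_v=1/(2\sqrt{WD^2+V})$. Define $r,z$ by $w=a_w(r+z)$ and $v=a_v(r-z)$. Complementarity then reads $|z|=r$. Eliminating $u=(w-Dv-Cx)/E$ gives

$$\dot x=A_0x+br+gz,\tag{3}$$

where $A_0=A-FC/E$, $b=a_vB+(a_w-Da_v)F/E$ and $g=-a_vB+(a_w+Da_v)F/E$. Let $Q_0=Q+WC^\top C$, $C_r=W(a_w-Da_v)C$, $C_z=W(a_w+Da_v)C$ and

$$L(x,r,z)=\tfrac12\left(x^\top Q_0x+r^2\right)-rC_rx-zC_zx.$$

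With $\pi=2\sqrt{W(WD^2+V)}+2WD\ge0$, one has

$$r^2=W(Cx+Eu)^2+Vv^2+\pi vw,\qquad 2L=x^\top Qx+Uu^2+Vv^2+\pi vw.\tag{4}$$

**Definition 1.** A *relaxed trajectory* is a solution of (3) with $r,z\in L^2$ and $|z|\le r$. Its cost is $J=\int_0^TL\,dt$, and its switching times are defined as above. A *relaxed minimizer* minimizes $J$ among the relaxed trajectories with the same endpoints.

By (4), the two costs agree on admissible trajectories. A relaxed trajectory with finitely many switching times is admissible.

**Lemma 1.**

1. *A sequence of relaxed trajectories with $x(0)$ and $J$ bounded has a subsequence converging to a relaxed trajectory, weakly in $(r,z)$ and uniformly in $x$. The cost is lower semicontinuous for this convergence.*
2. *The cost of a relaxed trajectory is a limit of costs of admissible trajectories with the same endpoints.*

*Proof.* 1. By (4), $r^2\le2W(Cx)^2+4L$. Gronwall's lemma bounds $x$, hence $\|r\|$ and $\|z\|$. The constraint $|z|\le r$ is closed and convex. The term $\|r\|^2$ is weakly lower semicontinuous, and the other terms of $J$ converge.

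2. On each cell of a partition of $[0,T]$, Lyapunov's convexity theorem provides $\tilde z$ with $|\tilde z|=r$ and with the same integrals $\int z$ and $\int e^{-A_0t}gz$. The state is unchanged at the nodes. As the mesh tends to zero, $\tilde z\rightharpoonup z$ while $r$ is unchanged, so the costs converge. □

Hence a feasible pair has a nonempty, weakly compact set of relaxed minimizers, and the solutions of (1)(2) are exactly its admissible elements.

### 2.2 Necessary first-order conditions

For $\xi=(x,p)\in\mathbb R^{2n}$, define

$$H_0=\begin{pmatrix}A_0&0\\Q_0&-A_0^\top\end{pmatrix},\qquad\hat b=\begin{pmatrix}b\\-C_r^\top\end{pmatrix},\qquad\hat g=\begin{pmatrix}g\\-C_z^\top\end{pmatrix},$$

and the linear forms $\beta(\xi)=b^\top p+C_rx$ and $\sigma(\xi)=g^\top p+C_zx$. Let $\mathcal R$ be the reachable subspace of $(A_0,[b\ g])$.

**Definition 2.** A relaxed trajectory is an *extremal* if there is an arc $p$ such that, almost everywhere,

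$$\dot\xi=H_0\xi+\hat br+\hat gz,\tag{5}$$

$$r=(\beta+|\sigma|)_+,\qquad\sigma z=|\sigma|r.\tag{6}$$

Condition (6) says that $(r,z)$ maximizes $\beta r+\sigma z-r^2/2$ on the cone $|z|\le r$. Let $\delta=(\delta x,\delta r,\delta z)$ solve (3) with $\delta x(0)=0$. If (5) holds, an integration by parts gives the exact increment of the cost:

$$\Delta J=p(T)^\top\delta x(T)+\int_0^T\big((r-\beta)\delta r-\sigma\,\delta z\big)dt+\int_0^TL(\delta)\,dt.\tag{7}$$

**Lemma 2.** *A relaxed minimizer satisfies one of the following:*

1. *It is an extremal, with $p(T)\in\mathcal R$.*
2. *$z\equiv\varsigma r$ for a constant $\varsigma=\pm1$, and either $r\equiv0$ or $r=(\beta+\varsigma\sigma)_+$ for a solution of (5).*

*Proof.* Let $J'$ be the derivative of $J$ at the minimizer. Consider the points $(J'\delta+s,\delta x(T))\in\mathbb R\times\mathcal R$, where $s\ge0$, $\delta x(0)=0$ and $|z+\delta z|\le r+\delta r$. They form a convex set containing the origin and no point $(a,0)$ with $a<0$. So there is $(\lambda_0,p_T)\ne0$ in $\{0,1\}\times\mathcal R$ with $\lambda_0J'\delta\ge p_T^\top\delta x(T)$ for all these $\delta$.

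If $\lambda_0=1$, solve (5) with $p(T)=p_T$. The first integral in (7) is then nonnegative for all these $\delta$, which gives (6).

If $\lambda_0=0$, let $q(t)=e^{A_0^\top(T-t)}p_T$. Then $(r,z)$ maximizes $q^\top(br+gz)$ on the cone, so $(r+z)\,q^\top(b+g)=(r-z)\,q^\top(b-g)=0$. Since $0\ne p_T\in\mathcal R$, one of the analytic functions $q^\top(b\pm g)$ is not identically zero. Hence $z\equiv\varsigma r$. Repeating the argument with the cone $\{z=\varsigma r,\ r\ge0\}$ and the reachable subspace of $(A_0,b+\varsigma g)$ gives the second alternative. □

### 2.3 An algebraic condition

Define

$$H\xi=H_0\xi+\hat b\,\beta(\xi),\qquad\sigma_j(\xi)=\sigma(H^j\xi),\qquad\gamma_j=\sigma_j(\hat g).$$

For the form $[\xi,\tilde\xi]=x^\top\tilde p-p^\top\tilde x$, one checks that $[H\xi,\tilde\xi]=-[\xi,H\tilde\xi]$ and $[\hat g,\xi]=\sigma(\xi)$. Moreover,

$$[H^i\hat g,H^j\hat g]=(-1)^i\gamma_{i+j},\qquad[\xi,H\xi]=x^\top Q_0x-2p^\top A_0x-\beta(\xi)^2.\tag{8}$$

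In particular $\gamma_j=0$ for even $j$, and $\chi(s)=\det(sI-H)$ is an even polynomial. Along an extremal, wherever $r>0$, we have $r=\beta+|\sigma|$ and thus

$$\dot\sigma_j=\sigma_{j+1}+\sigma_j(\hat b)\,|\sigma|+\gamma_jz.\tag{9}$$

Since $\gamma_0=0$, the function $\sigma$ is $C^1$ there.

**Definition 3.** If all the $\gamma_j$ vanish, put $\kappa=0$. Otherwise let $\gamma=\gamma_{2k-1}$ be the first nonzero one, so that $k\le n$ by the Cayley–Hamilton theorem, and put

$$\kappa=(-1)^{k-1}\gamma,\qquad\mathcal S=\{\xi:\sigma_0(\xi)=\dots=\sigma_{2k-1}(\xi)=0\}.$$

Condition (S) is the following:

$$\kappa>0,\quad\text{and}\quad|\sigma_{2k}(\xi)|<\kappa\,\beta(\xi)\ \text{ for some }\xi\in\mathcal S.\tag{S}$$

The inequality $\kappa>0$ plays the role of the strict generalized Legendre–Clebsch condition [13]. If $\kappa>0$, then (S) fails exactly when $\kappa|\beta|\le|\sigma_{2k}|$ on $\mathcal S$, that is, when

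$$\kappa\beta-\vartheta\sigma_{2k}\in\operatorname{span}(\sigma_0,\dots,\sigma_{2k-1})\quad\text{for some }\vartheta\in[-1,1].\tag{10}$$

Thus (S) is decided by linear algebra.

## 3 Existence of solutions and number of switches

### 3.1 A uniform bound when (S) fails

Fix a polynomial $\psi$ with $\chi(\partial)\psi=1$. If $\kappa=0$, call a relaxed minimizer *selected* if it maximizes $\int\psi z$ among the relaxed minimizers with its endpoints. If $\kappa\ne0$, call every relaxed minimizer selected. By Lemma 1, each feasible pair has a selected minimizer.

**Proposition 1.** *Suppose that (S) fails. There are $\varepsilon>0$ and $N_0$, depending only on the matrices, such that a selected minimizer has at most $N_0$ switching times in any interval of length $\varepsilon$.*

Two lemmas prepare the proof. In this subsection the horizon may be any compact interval, and the constants in $O(\cdot)$ depend only on the matrices.

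**Lemma 3.** *Let $\tau$ be a switching time of an extremal with $\beta(\tau)>0$, and let $a\ne0$. For small $\lambda>0$ there are bounded functions $\mu_\lambda$, with the sign of $a$ and with supports shrinking to $\tau$, such that*

$$|z+\mu_\lambda|\le r,\qquad\int\mu_\lambda=\lambda a,\qquad\limsup_{\lambda\to0}\frac1{\lambda^2}\int|\sigma\mu_\lambda|\le\frac{a^2|\dot\sigma(\tau)|}{4r(\tau)}.$$

*Proof.* By (6), $\sigma(\tau)=0$. Let $a>0$, the other case being symmetric. By a diagonal argument, it suffices to fix a small open interval $\mathcal U\ni\tau$ and to obtain supports in $\mathcal U$ with the bound $a^2\sup_{\mathcal U}|\dot\sigma|/(4r)$.

Since $\tau$ is a switching time, $r-z$ is not almost everywhere zero on $\mathcal U$. If $\sigma\ge0$ on $\mathcal U$, take for $\mu_\lambda$ a small multiple of $(r-z)\mathbf 1_{\mathcal U}$. Then $\sigma\mu_\lambda=0$.

Otherwise a component of $\{\sigma<0\}\cap\mathcal U$ has an endpoint $\tau'\in\mathcal U$, and $z=-r$ on this component. Take $\mu_\lambda=2r$ on a subinterval adjacent to $\tau'$, of length $(1+o(1))\lambda a/(2r(\tau'))$. Since $\sigma$ is $C^1$ and $\sigma(\tau')=0$, the bound follows. □

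For $\kappa\ne0$, put $m_k=1/\big((2k-1)((k-1)!)^2\big)$.

**Lemma 4.** *Let $\varepsilon$ be small, and let $I\subset(0,\varepsilon]$ be a compact interval on which an extremal has $\beta>0$. Let $\tau_0<\dots<\tau_{2n}$ be switching times interior to $I$, with $\tau_j\le\varepsilon\tau_{j+1}$. There are nonzero numbers $a_j$ and, for small $\lambda>0$, relaxed trajectories equal to the extremal outside $I$, such that:*

1. *If $\kappa\ne0$, then*
$$\limsup_{\lambda\to0}\frac{\Delta J}{\lambda^2}\le\sum_ja_j^2\left(\frac{|\dot\sigma(\tau_j)|}{4r(\tau_j)}+\Big(\frac\kappa2+O(\sqrt\varepsilon)\Big)m_k\tau_j^{2k-1}\right).$$
2. *If $\kappa=0$ and $\sigma\equiv0$ on $I$, then $\Delta J=0$ and $\int\psi\,\delta z>0$.*

*Proof.* *Step 1: a differential operator.* Let $\theta=z/r$ on $I$ and $\theta=0$ elsewhere. Put $\mathcal N(s)=\operatorname{adj}(sI-H)\hat g$, and

$$\mathcal P\varphi=\chi(\partial)\varphi-\theta\,\beta\big(\mathcal N(\partial)\varphi\big).$$

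This operator is monic of order $2n$, and its coefficients are $O(1)$. Let $G(\cdot,s)$ vanish for $t>s$ and solve $\mathcal PG=0$ for $t<s$, with derivatives of orders $0,\dots,2n-1$ equal to $(0,\dots,0,-1)$ at $s^-$. Let $\Gamma(s)\in\mathbb R^{2n}$ be the vector of these derivatives at $t=0$. For bounded $\mu$ supported inside $I$, the function $\varphi=\int G(\cdot,s)\mu(s)ds$ solves $\mathcal P\varphi=\mu$. It is supported inside $I$ if $\int\Gamma\mu=0$.

Any $2n$ of the vectors $\Gamma(\tau_j)$ are independent. Indeed, let $\Phi$ be the fundamental matrix of the companion system of $\mathcal P$, normalized at $0$. For a row $\ell\neq0$, put $\eta=\ell\Phi^{-1}$. Then $\ell\Gamma=-\eta_{2n}$ and $\dot\eta_i=-\eta_{i-1}+O(|\eta_{2n}|)$, with $\eta_0=0$. The functions $(-1)^j\eta_{2n-j}$ form an unforced chain (Definition 4 in the Appendix). By Lemma 6, $\ell\Gamma$ has fewer than $2n$ zeros.

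Hence $\sum a_j\Gamma(\tau_j)=0$ for some numbers $a_j$, all nonzero. Put $\varphi_*=\sum a_jG(\cdot,\tau_j)$. The same argument, applied to the operator $\mathcal P\partial$ of order $2n+1$, shows that the $2n+1$ vectors $\big(-\int_0^{\tau_j}G(t,\tau_j)dt,\ \Gamma(\tau_j)\big)$ are independent. So $\int\varphi_*\ne0$, and we choose the common sign of the $a_j$ so that $\int\varphi_*>0$.

*Step 2: the variation.* Let $\mu_{j,\lambda}$ be given by Lemma 3 for $\tau_j$ and $a_j$. Then $\lambda^{-1}\int\Gamma\mu_{j,\lambda}\to a_j\Gamma(\tau_j)$. By independence, there are $s_j(\lambda)\to1-\varepsilon$ such that $\mu=\sum s_j\mu_{j,\lambda}$ satisfies $\int\Gamma\mu=0$. With the corresponding $\varphi$, set

$$\delta\xi=(\delta x,\delta p)=\mathcal N(\partial)\varphi,\qquad\delta r=\beta(\delta\xi),\qquad\delta z=\chi(\partial)\varphi=\theta\,\delta r+\mu.$$

These functions are supported inside $I$. They solve (5), because $(sI-H)\mathcal N(s)=\chi(s)\hat g$. Also $\delta r\to0$ uniformly, so $(1-s_j)r+\delta r\ge0$ on $I$ for small $\lambda$. On the support of $\mu_{j,\lambda}$,

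$$|z+\delta z|=\big|s_j(z+\mu_{j,\lambda})+\theta\big((1-s_j)r+\delta r\big)\big|\le r+\delta r.$$

Elsewhere on $I$, $z+\delta z=\theta(r+\delta r)$. The varied trajectory is therefore a relaxed trajectory.

*Step 3: its cost.* By (5), $\partial(\delta p^\top\delta x)=2L(\delta)+\sigma(\delta\xi)\delta z$. On $I$ we have $r-\beta=|\sigma|=\sigma\theta$. Thus (7) becomes

$$\Delta J=-\int\sigma\mu-\frac12\int\big(\nu(\partial)\varphi\big)\big(\chi(\partial)\varphi\big),\qquad\nu(s)=\sigma(\mathcal N(s))=\chi(s)\sum_{j\ge0}\gamma_js^{-j-1}.$$

If $\kappa=0$, then $\nu=0$. Moreover $\lambda^{-1}\int\psi\,\delta z=\lambda^{-1}\int\varphi\to(1-\varepsilon)\int\varphi_*>0$. This proves the second claim.

If $\kappa\ne0$, the leading term of $\nu$ is $\gamma s^{2n-2k}$. Integration by parts and Poincaré's inequality give

$$\Delta J=-\int\sigma\mu+\Big(\frac\kappa2+O(\varepsilon)\Big)\|\varphi^{(2n-k)}\|^2.$$

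By bounded convergence, $\lambda^{-1}\varphi^{(2n-k)}\to(1-\varepsilon)\sum a_jG_j$ in $L^2(0,\varepsilon)$, where $G_j=\partial_t^{2n-k}G(\cdot,\tau_j)$. For $0\le t<s\le\varepsilon$ we have $\partial_t^{2n-1}G=-1+O(\varepsilon)$. Integrating $k-1$ times,

$$|G_j(t)|=(1+O(\varepsilon))\frac{(\tau_j-t)^{k-1}}{(k-1)!}\quad\text{for }0\le t<\tau_j.$$

So $\|G_j\|^2=(1+O(\varepsilon))m_k\tau_j^{2k-1}$. For $i<j$, $\int G_iG_j=O(\tau_i^k\tau_j^{k-1})=O(\sqrt\varepsilon)\|G_i\|\|G_j\|$. Together with Lemma 3, this proves the first claim. □

*Proof of Proposition 1.* We fix $\varepsilon$ small, then $N_0$ large, and suppose that an interval of length $\varepsilon$ contains more than $N_0$ switching times.

*Step 1: one-sided intervals.* Suppose that $z=\varsigma r$ and $r=(\beta+\varsigma\sigma)_+$ on an interval of length at most $\varepsilon$. The input in (5) is then $O(|\beta+\varsigma\sigma|)$. By Lemma 6, if $\beta+\varsigma\sigma$ has $2n$ zeros there, it vanishes identically, and the interval has no interior switching time. This settles the second alternative of Lemma 2, in which switching times are zeros of $\beta+\varsigma\sigma$. From now on the minimizer is an extremal.

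*Step 2: extraction.* Reversing time replaces $(A_0,b,g,p)$ by their opposites. It preserves $L,\beta,\sigma,\chi,\kappa$ and the equation of $\psi$, and it multiplies $\sigma_j$ by $(-1)^j$. It therefore preserves the hypotheses, and we may translate and reverse time.

The input in (5) is $O(|\beta|+|\sigma|)$. Apply Lemma 7, and then Lemma 8 to the output $(\beta,\sigma)$. If $\kappa\neq0$, apply Lemma 8 again to $(\beta,\sigma,\sigma_{2k})$. We obtain switching times $0<t_1<\dots<t_{4n+2}\le\varepsilon$ with $t_j\le\varepsilon t_{j+1}$ such that, on $I=[t_1,t_{4n+2}]$,

$$(\beta,\sigma)=t^q\big(a+O(\varepsilon|a|)\big),\qquad(\beta,\sigma,\sigma_{2k})=t^{q'}\big(a'+O(\varepsilon|a'|)\big).\tag{11}$$

Here $a,a'$ are constant vectors, $q,q'\ge0$, and the second relation is used only when $\kappa\ne0$.

If $a=0$, then $r\equiv0$ on $I$, which is impossible. By (6), at a switching time $(\beta,\sigma)$ lies on one of the three half-lines $\{\sigma=0\le\beta\}$ and $\{\beta=\pm\sigma\le0\}$. By (11), the half-line is the same for all the $t_j$, and $(\beta,\sigma)$ stays within an angle $O(\varepsilon)$ of it on $I$. Step 1 excludes the last two half-lines. Hence

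$$\beta>0\text{ on }I,\qquad\sigma(t_j)=0,\qquad r(s)\le(1+O(\varepsilon))\,r(t)\ \text{ for }s\le t\text{ in }I,\tag{12}$$

and (9) holds on $I$. We shall use the following fact.

(∗) *If $\sigma$ is the first element of a chain of length $2k$ on $I$ whose forcing does not change sign, then this forcing vanishes almost everywhere near $t_{2n+1}$.*

Indeed, the function $Z_{2k-1}$ of Lemma 6 is then monotone. It has a zero in $[t_1,t_{2n}]$ and another in $[t_{2n+2},t_{4n+2}]$.

*Step 3: $\kappa=0$.* By (9) and the Cayley–Hamilton theorem, $\sigma_0,\dots,\sigma_{2n-1}$ form an unforced chain. Since $\sigma$ has at least $2n$ zeros, $\sigma\equiv0$ on $I$. The second claim of Lemma 4 contradicts the selection of the minimizer.

*Step 4: $\kappa>0$.* Now (10) holds. If $\vartheta=0$, then $z=O(\sum_{j<2k}|\sigma_j|)$, so $\sigma_0,\dots,\sigma_{2n-1}$ again form an unforced chain. They all vanish on $I$, and so does $\beta$ by (10). This contradicts (12).

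If $\vartheta\ne0$, put $\theta=z/r$, so that $z=\theta\beta+O(|\sigma|)$. By (9) and (10), $\sigma_0,\dots,\sigma_{2k-1}$ form a chain with forcing $(\kappa/\vartheta+\gamma\theta)\beta$. This forcing does not change sign, since $|\kappa/\vartheta|\ge|\gamma|$. By (∗), $\theta$ is a constant of modulus one near $t_{2n+1}$. So $t_{2n+1}$ is not a switching time, a contradiction.

*Step 5: $\kappa<0$.* The functions $\sigma_0,\dots,\sigma_{2k-1}$ form a chain with forcing $\sigma_{2k}+\gamma z$. In $\mathbb R^3$, the closed cones

$$\{|\sigma_{2k}|\ge2|\kappa|(|\beta|+|\sigma|)\}\quad\text{and}\quad\{|\sigma_{2k}|\le|\kappa|(|\beta|+|\sigma|)\}$$

meet only at the origin. By (11), either $|\sigma_{2k}|>|\kappa|r$ on all of $I$, or $|\sigma_{2k}|\le2|\kappa|r$ on all of $I$. The first case contradicts (∗).

Let $\tau$ be one of $t_{2n+1},\dots,t_{4n+1}$. By (12), the forcing is bounded on $[t_1,\tau]$ by $\Theta=(3+O(\varepsilon))|\kappa|r(\tau)$. In the notation of Lemma 6, $\dot\sigma(\tau)=(1+O(\varepsilon))Z_1(\tau)$.

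- If $k=1$, then $\int_{t_1}^\tau\omega_0Z_1=0$ and $|Z_1(\tau)-Z_1(t)|\le(1+O(\varepsilon))\Theta(\tau-t)$. Averaging gives $|Z_1(\tau)|\le(1+O(\varepsilon))\Theta\tau/2$.
- If $k\ge2$, Rolle's theorem gives interlacing families of zeros of the $Z_l$ in $[t_1,\tau]$. Their largest elements satisfy $s_{2k-1}\le\dots\le s_1\le\tau$. By downward induction, $|Z_l(t)|\le(1+O(\varepsilon))\Theta\,t^{2k-l}/(2k-l)!$ on $[s_l,\tau]$. Also $1/(2k-1)!\le m_k/2$.

In both cases,

$$|\dot\sigma(\tau)|\le\Big(\frac32+O(\varepsilon)\Big)|\kappa|\,m_k\,r(\tau)\,\tau^{2k-1}.$$

Apply Lemma 4 to these $2n+1$ times. It yields

$$\limsup_{\lambda\to0}\frac{\Delta J}{\lambda^2}\le\Big(\frac38-\frac12+O(\sqrt\varepsilon)\Big)|\kappa|\,m_k\sum_ja_j^2\tau_j^{2k-1}<0,$$

which contradicts minimality. □

### 3.2 Non-existence when (S) holds

**Proposition 2.** *Suppose that (S) holds. For every small $T>0$, some feasible pair has a neighbourhood in which (1)(2) has no solution for any pair of endpoints.*

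The proof uses the following convexity property, obtained by a transformation of the kind used for singular arcs since Kelley and Goh.

**Lemma 5.** *Let $\kappa>0$ and let $T$ be small. Then $\int_0^TL(\delta)>0$ for every nonzero solution $\delta$ of (3) with $\delta x(0)=\delta x(T)=0$.*

*Proof.* Write $H^j\hat g=(g_j,p_j)$. We claim that $g_0,\dots,g_{k-1}$ are independent. Otherwise, take a monic polynomial $q$ of maximal degree $j\le k-1$ such that $\zeta=q(H)\hat g$ has the form $(0,p)$. By (8), $[\zeta,H\zeta]=-\beta(\zeta)^2$, and this number equals $\kappa$ if $j=k-1$ and $0$ otherwise. So $j<k-1$ and $\beta(\zeta)=0$. But then $H\zeta=(0,-A_0^\top p)$, which contradicts maximality.

By (8), $g_i^\top p_j=g_j^\top p_i$ for $i,j<k$. Hence there is a symmetric matrix $P$ with $Pg_j=p_j$ for $j<k$. The form $[\cdot,\cdot]$ vanishes on the graph of $P$. Put $\eta=(\delta x,P\delta x)$ and $\rho=\delta r-\beta(\eta)$. Since $\sigma(\eta)=[\hat g,\eta]=0$, formula (8) gives

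$$2L(\delta)-\partial(\delta x^\top P\delta x)=\rho^2+[\eta,H\eta].$$

Write $\delta x=\sum_{j<k}y_jg_j+\bar x$, with $\bar x$ in a fixed complementary subspace. We have $[\eta,H^{j}\hat g]=0$ for $j<k$, so

$$[\eta,H\eta]=\kappa y_{k-1}^2+O\big(|\bar x||y_{k-1}|+|\bar x|^2\big).$$

Equation (3) reads $\delta\dot x=\sum_{j<k}y_jg_{j+1}+g_0\delta z+b\rho+O(|\bar x|)$. Projecting on the complementary subspace gives $\|\bar x\|=O(T)(\|y_{k-1}\|+\|\rho\|)$. For small $T$, therefore,

$$\int_0^TL(\delta)\ge\tfrac14\big(\|\rho\|^2+\kappa\|y_{k-1}\|^2\big).$$

If the right-hand side vanishes, then $\bar x=0$, $\dot y_j=y_{j-1}$ for $1\le j<k$, and $\dot y_0=\delta z$. Hence $\delta=0$. □

*Proof of Proposition 2.* *Step 1: a singular arc.* Start from a point given by (S), and solve (5) with $\bar r=\beta$ and $\bar z=-\sigma_{2k}/\gamma$. The solution stays in $\mathcal S$, and $|\bar z|<\bar r$ on $[0,T]$ for small $T$. By (7) and Lemma 5, it is the only relaxed minimizer for its endpoints. These endpoints are feasible by Lemma 1. Suppose that they are the limit of pairs for which (1)(2) has solutions $(x^i,r^i,z^i)$.

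*Step 2: convergence.* Every feasible pair satisfies $x_T-e^{A_0T}x_0\in\mathcal R$. So the perturbed endpoints are joined by uniformly small perturbations of $(\bar r,\bar z)$, which are relaxed trajectories. Thus $\limsup J^i\le\bar J$. By Lemma 1 and uniqueness, $(r^i,z^i)\rightharpoonup(\bar r,\bar z)$. This excludes the second alternative of Lemma 2 for large $i$, so these solutions are extremals with $p^i(T)\in\mathcal R$.

The vectors $p^i(T)$ are bounded. Otherwise a subsequence of $p^i/|p^i(T)|$ tends uniformly to a solution of $\dot q=-A_0^\top q$ with $0\ne q(T)\in\mathcal R$. Dividing the relations $\beta+|\sigma|\le r$ and $\beta r+\sigma z=r^2$ by $|p^i(T)|$, we get

$$b^\top q+|g^\top q|\le0,\qquad\int_0^Tq^\top(b\bar r+g\bar z)\,dt=0.$$

Since $|\bar z|<\bar r$, this forces $b^\top q=g^\top q=0$, which is impossible.

Along a subsequence, $\xi^i$ therefore converges uniformly, and so does $r^i$ by (6). The limit satisfies $\sigma\bar z=|\sigma|\bar r$, hence $\sigma\equiv0$. By (9), it lies in $\mathcal S$ and satisfies $\sigma_{2k}=-\gamma\bar z$. Dropping the index $i$, we conclude that

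$$\rho(t):=\max_{j<2k}|\sigma_j(t)|^{1/(2k-j)}\to0\ \text{ uniformly},\qquad|\sigma_{2k}|\le\kappa(r-c_1)\ \text{ for large }i.\tag{13}$$

Here and below, the positive constants $c_j$ and those in $O(\cdot)$ do not depend on $i$. Almost everywhere on $\{\rho=0\}$, (9) gives $\sigma_{2k}+\gamma z=0$, hence $|z|<r$. Since the trajectory is admissible, $\rho>0$ almost everywhere.

*Step 3: a monotone quantity.* Let $\Psi=\sum_{j<k}(-1)^{k-1-j}\sigma_j\sigma_{2k-1-j}$. Then $|\Psi|\le k\rho^{2k+1}$. By (6), (9) and (13), for large $i$,

$$\dot\Psi=\sigma_k^2+(-1)^{k-1}\sigma\sigma_{2k}+\kappa|\sigma|r+O(\rho|\sigma|)\ge c_2|\sigma|.$$

Let $t\le T/2$ with $\rho(t)>0$, and put $\ell=c_3\rho(t)$ with $c_3\le1$. Integrating (9),

$$\sigma(t+s)=\sum_{j<2k}\sigma_j(t)\frac{s^j}{j!}+O\Big(\int_t^{t+s}|\sigma|\Big)+O(s^{2k}).$$

The $L^1(0,\ell)$ norm of the polynomial is at least $c_4\max_j|\sigma_j(t)|\ell^{j+1}\ge(c_4/c_3)\ell^{2k+1}$, where $c_4$ depends only on $k$. Fixing $c_3$ small, we get $\int_t^{t+\ell}|\sigma|\ge\ell^{2k+1}$.

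Thus $\Psi(t+\ell)-\Psi(t)\ge c_2\ell^{2k+1}$, while $\Psi(t)=O(\ell^{2k+1})$. The real root $Y=\Psi^{1/(2k+1)}$ is therefore nondecreasing and satisfies $Y(t+\ell)-Y(t)\ge c_5\ell$. The intervals $[t,t+\ell]$ cover almost all of $[0,T/2]$. By Vitali's covering lemma, a disjoint subfamily has total length at least $T/10$. Hence

$$c_5T/10\le Y(T)-Y(0)=O(\max\rho),$$

which contradicts (13). □

### 3.3 The equivalence

Propositions 1 and 2 combine into the main result.

**Theorem 1.** *Consider (1)(2), with $u,v$ scalar, $Q$ symmetric positive semidefinite, $U>0$, $V\ge0$, $E\ne0$ and $(D,V)\ne(0,0)$. The following are equivalent:*

1. *For every $T>0$ and every feasible pair, there is an optimal solution.*
2. *For every $T>0$, the pairs having an optimal solution are dense among the feasible pairs.*
3. *There is $K$ such that, for every $T>0$ and every feasible pair, some optimal solution has at most $K(1+T)$ switching times.*
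4. *Condition (S) fails.*

*If they hold and $\kappa\ne0$, then $K$ can be chosen so that every optimal solution satisfies the bound.*

*Proof.* The implications $3\Rightarrow1\Rightarrow2$ are clear, and $2\Rightarrow4$ is Proposition 2. If (S) fails, a selected minimizer has at most $N_0\lceil T/\varepsilon\rceil$ switching times by Proposition 1. It is therefore admissible, hence optimal. If $\kappa\ne0$, every optimal solution is a selected minimizer. □

**Corollary 1.** *Under the same assumptions, suppose that (S) fails. Let $x(0)$ be given and let $x(T)$ be free, or constrained to a closed set that can be reached in time $T$. Then there is an optimal solution with at most $K(1+T)$ switching times.*

*Proof.* By Lemma 1, the relaxed cost attains its minimum under these boundary conditions. Apply Theorem 1 to the endpoints of a minimizer. □

**Remark.** The restriction $\kappa\ne0$ in the last claim of Theorem 1 is needed. For $\dot x=u+2v$, $w=v+u$ and $Q=V=0$, one has $\dot x=|u|$ and $\kappa=0$. The sign of an optimal control can then be changed on any measurable set.

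## 4 Examples

### 4.1 The examples of Vieira, Brogliato and Prieur

If $n=1$ and $\kappa\neq0$, then $\mathcal S=\{0\}$. So (S) always fails for a scalar state. In any dimension, if $V=0$ and $D>0$, formula (8) gives

$$\gamma_1=\frac{E^2}{U}\bar g^\top Q\bar g+2CA\bar g-\Big(\frac{CF}E\Big)^2,\qquad\bar g=\frac FE-\frac B{2D}.$$

For Example 6 of [18], whose computed control is discontinuous, $\kappa=\gamma_1=-4723/90$. That problem therefore has an optimal solution, and each of its optimal solutions has finitely many switching times.

For Example 4 of [18], $\kappa=\gamma_1=1178/9$, and a direct computation shows that $\beta$ and $\sigma_2$ are independent on $\mathcal S$. So (S) holds, and some feasible fixed-endpoint problems for that system have no solution. This does not decide the particular free-endpoint problem computed there.

### 4.2 First-order conditions give no bound

**Example 1.** Take $Q=0$, $U=1$, $V=0$ and

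$$\dot x_1=u,\qquad\dot x_2=x_1+u+2v,\qquad0\le v\perp x_1+v+u\ge0.$$

Here $\kappa=-1$. With $p_2=1$, one has $\beta=1$ and $\sigma=p_1+x_1$, and (5)(6) give $\ddot\sigma=-\operatorname{sgn}\sigma$. The initial values $\sigma(0)=0$, $\dot\sigma(0)=d>0$ yield an admissible extremal which switches at every multiple of $2d$. It maximizes the Hamiltonian over the whole complementarity set. By Theorem 1, it is not optimal when $d$ is small.

### 4.3 Optimal trajectories with infinitely many switches

Let $y\in H^2\cap L^1(0,\infty)$ be the unique minimizer of

$$\int_0^\infty\Big(\tfrac12\ddot y^2+\tfrac12y^2+|y|\Big)dt,\qquad y(0)=1,\quad\dot y(0)=0.$$

Such minimizers are known to have compact support and to oscillate [4, 5]. We recall a short argument. The Euler equation gives $|y^{(4)}+y|\le1$, so $y\in C^3$, and $y^{(4)}=-y-\operatorname{sgn}y$ where $y\ne0$.

Let $\mathcal E(t)$ be the integral over $[t,\infty)$, and let $\rho=|y|^{1/4}+|\dot y|^{1/3}$, which tends to zero. Comparison with a cubic that comes to rest at $0$ in time $\rho$ gives $\mathcal E=O(\rho^5)$. The Gagliardo–Nirenberg inequality $\|\dot y\|_{L^{4/3}}^2\le c\|y\|_{L^1}\|\ddot y\|_{L^2}$ on $[t,\infty)$ gives $Y:=\int_t^\infty\rho^4=O(\mathcal E)$. Hence $Y=O((-\dot Y)^{5/4})$, and $Y$ vanishes in finite time.

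Let $T$ be the first zero of $\rho$. Then $y=0$ after $T$, and the zeros of $y$ before $T$ are simple. If $y$ had a constant sign just before $T$, then $y^{(4)}$ would have the opposite sign, contradicting $y(t)=\frac16\int_t^T(s-t)^3y^{(4)}(s)ds$. So $y$ changes sign infinitely often.

In the next two examples, $Q=\operatorname{diag}(1,0,0)$, $U=1$ and $V=0$.

**Example 2.** Consider

$$\dot x_1=x_2,\qquad\dot x_2=u,\qquad\dot x_3=u+2v,\qquad0\le v\perp v+u\ge0.$$

The functions $x_1=-\ddot y$, $u=y+\operatorname{sgn}y$ and $p=(-\dot y,y,1)$ define an admissible extremal on $[0,T]$. Since $L=\frac12(x_1^2+r^2)$, formula (7) shows that it is the unique optimal solution for its endpoints. It has infinitely many switching times. Thus existence for one pair of endpoints does not imply a finite history.

**Example 3.** Consider the following system, in which $E=0$:

$$\dot x_1=x_2,\qquad\dot x_2=u,\qquad\dot x_3=x_1+2v,\qquad0\le v\perp x_1+v\ge0.$$

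Here $\dot x_3=|x_1|$, and weak compactness in $u$ gives an optimal solution for every feasible pair. The endpoints fix $\int|x_1|$, so $x_1=y$ is the unique optimal solution for its endpoints on $[0,T]$. It has infinitely many switching times. The implication $1\Rightarrow3$ of Theorem 1 is therefore false without the assumption $E\ne0$.

## 5 Conclusion

For one input and one complementarity pair, with $E\ne0$ and $(D,V)\ne(0,0)$, existence of optimal solutions for all feasible data is equivalent to existence with a uniformly bounded number of switches. Both are decided by condition (S). Three questions remain open: (i) whether the equivalence holds for several complementarity pairs; (ii) which condition is necessary and sufficient when only free final states are considered, since Corollary 1 gives only a sufficient one; (iii) the best value of $K$, which the extraction argument does not attempt to find.

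## References

[1] A. A. Agrachev and R. V. Gamkrelidze. Symplectic geometry for optimal control. In *Nonlinear Controllability and Optimal Control*, pages 263–277. Dekker, 1990.

[2] A. A. Agrachev and M. Motta. Second order optimality conditions for piecewise regular extremals in optimal control. arXiv:2607.10434, 2026.

[3] A. A. Agrachev and M. Sigalotti. On the local structure of optimal trajectories in $\mathbb R^3$. *SIAM Journal on Control and Optimization*, 42:513–531, 2003.

[4] L. D. Berkovitz and H. Pollard. A non-classical variational problem arising from an optimal filter problem. *Archive for Rational Mechanics and Analysis*, 26:281–304, 1967.

[5] F. Bernis. Compactness of the support in convex and nonconvex fourth order elasticity problems. *Nonlinear Analysis*, 6:1221–1243, 1982.

[6] F. Boarotto and M. Sigalotti. Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities. arXiv:1705.10055.

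[7] B. Bukh and J. Matoušek. Erdős–Szekeres-type statements: Ramsey function and decidability in dimension 1. *Duke Mathematical Journal*, 163:2243–2270, 2014.

[8] A. Cellina and G. Colombo. On a classical problem of the calculus of variations without convexity assumptions. *Annales de l'IHP, Analyse non linéaire*, 7:97–106, 1990.

[9] R. Cerf and C. Mariconda. Oriented measures with continuous densities and the bang-bang principle. *Journal of Functional Analysis*, 126:476–505, 1994.

[10] C. Clason, Y. Deng, P. Mehlitz, and U. Prüfert. Optimal control problems with control complementarity constraints. arXiv:1809.09920.

[11] L. Guo and J. J. Ye. Necessary optimality conditions for optimal control problems with equilibrium constraints. *SIAM Journal on Control and Optimization*, 54:2710–2733, 2016.

[12] M. Ivanov. Differential inclusions and the chattering phenomenon. arXiv:2610.03561, 2026.

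[13] A. J. Krener. The high order maximal principle and its application to singular extremals. *SIAM Journal on Control and Optimization*, 15:256–293, 1977.

[14] G. Pólya. On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Transactions of the AMS*, 24:312–324, 1922.

[15] J. Shen and J.-S. Pang. Linear complementarity systems: Zeno states. *SIAM Journal on Control and Optimization*, 44:1040–1066, 2005.

[16] H. J. Sussmann. A bang-bang theorem with bounds on the number of switchings. *SIAM Journal on Control and Optimization*, 17:629–651, 1979.

[17] H. J. Sussmann. Bounds on the number of switchings for trajectories of piecewise analytic vector fields. *Journal of Differential Equations*, 43:399–418, 1982.

[18] A. Vieira, B. Brogliato, and C. Prieur. Quadratic optimal control of linear complementarity systems: First order necessary conditions and numerical analysis. *IEEE Transactions on Automatic Control*, 65:2743–2750, 2020. Examples are numbered as in hal-01690400v3.

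[19] M. I. Zelikin and V. F. Borisov. *Theory of Chattering Control*. Birkhäuser, 1994.

## A Chains and lacunary sequences

### A.1 Factorization

**Definition 4.** Arcs $y_0,\dots,y_{N-1}$ with values in $\mathbb R^d$ form a *chain* of length $N$, with *forcing* $y_N\in L^1$, if almost everywhere

$$|\dot y_j-y_{j+1}|\le\Lambda\sum_{i\le j}|y_i|,\qquad0\le j<N.$$

The chain is *unforced* if $y_N=0$.

In this appendix, constants depend only on $N$, $d$ and $\Lambda$. In all the applications above, these depend only on the matrices.

An output $y=\mathcal C\xi$ of a system $\dot\xi=\mathcal A\xi+O(|y|)$ in $\mathbb R^N$ is the first element of an unforced chain of length $N$. Indeed, write $\det(sI-\mathcal A)=s^N+\alpha_1s^{N-1}+\dots+\alpha_N$ and take $y_j=\mathcal C(\mathcal A^j+\alpha_1\mathcal A^{j-1}+\dots+\alpha_jI)\xi$. Then $\dot y_j=y_{j+1}+O(|y|)$, and $y_N=0$ by the Cayley–Hamilton theorem.

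The next lemma is a block version of Pólya's factorization [14]. Counting zeros in this way is classical in bang-bang theorems [16, 9].

**Lemma 6.** *For a chain on an interval of length at most $\varepsilon$, with $\varepsilon$ small, there are arcs $Z_0,\dots,Z_{N-1}$ and continuous matrices $\omega,\omega_0,\dots,\omega_{N-1}$, within $O(\varepsilon)$ of the identity, such that*

$$y_0=\omega Z_0,\qquad\dot Z_j=\omega_jZ_{j+1},\qquad Z_N:=y_N.$$

*If $d=1$ and $y_0$ has $N$ zeros, then each $Z_j$ with $j<N$ vanishes somewhere in their convex hull. If moreover the chain is unforced, all the $y_j$ vanish identically.*

*Proof.* The vector $Y=(y_0,\dots,y_{N-1})$ solves $\dot Y=\mathcal M(t)Y+(0,\dots,0,y_N)$. Here $\mathcal M$ is bounded and measurable, with identity blocks on the superdiagonal and zero blocks above it. The fundamental matrix is within $O(\varepsilon)$ of the identity. It therefore factors as $\mathcal L\mathcal U$, with $\mathcal L$ block lower triangular and $\mathcal U$ block upper unitriangular, both Lipschitz and within $O(\varepsilon)$ of the identity.

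The system for $Z=\mathcal L^{-1}Y$ has the matrix

$$\mathcal L^{-1}\mathcal M\mathcal L-\mathcal L^{-1}\dot{\mathcal L}=\dot{\mathcal U}\mathcal U^{-1}.$$

The left-hand side vanishes above the superdiagonal, and the right-hand side vanishes below it. The remaining blocks are $\omega_j=\mathcal L_{jj}^{-1}\mathcal L_{j+1,j+1}$. Take also $\omega=\mathcal L_{00}$ and $\omega_{N-1}=\mathcal L_{N-1,N-1}^{-1}$.

The claim on zeros follows from Rolle's theorem. In the unforced case, $Z_{N-1},\dots,Z_0$ are successively constant, hence zero. □

### A.2 Lacunary sequences

A sequence $0<t_1<t_2<\cdots$ is *$\varepsilon$-lacunary* if $t_j\le\varepsilon t_{j+1}$. The following Ramsey-type fact is known; see [7] for stronger statements.

**Lemma 7.** *Given $M$ and $\varepsilon\in(0,1)$, every set of sufficiently many real numbers contains, after a translation and possibly a reflection, the point $0$ and an $\varepsilon$-lacunary sequence of $M$ terms.*

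*Proof.* Start with $4^l$ points. Bisect their convex hull, keep a half containing at least half of the points, and record the opposite endpoint of the hull. Do this $2l$ times, and take a remaining point as origin. At least $l$ recorded points lie on the same side of it. Their distances to the origin decrease at least by a factor $2$ each time. Keep one out of every $\lceil\log_2(1/\varepsilon)\rceil$ of them. □

**Lemma 8.** *For each $M$ there is $M'$ with the following property. Let $\varepsilon$ be small, let $t_1<\dots<t_{M'}\le\varepsilon$ be $\varepsilon$-lacunary, and consider an unforced chain on $[t_1,t_{M'}]$. Then some $M$ consecutive terms span an interval on which*

$$y_0(t)=t^q\big(a+O(\varepsilon|a|)\big),$$

*for some $a\in\mathbb R^d$ and some integer $0\le q<N$.*

*Proof.* It suffices to prove this for $Z_{N-1},\dots,Z_0$ in turn. The first of these is constant. Suppose that $Z_{j+1}=t^q(a+O(\varepsilon|a|))$ on the span of $2l+2$ consecutive terms. Integrating from the left end gives

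$$Z_j(t)=a_0+t^{q+1}\big(a_1+O(\varepsilon|a_1|)\big),\qquad a_1=\frac a{q+1}.$$

If $a_0=0$ or $a_1=0$, this has the required form. Otherwise define $t_*$ by $|a_0|=|a_1|t_*^{q+1}$. Then $Z_j=a_0+O(\varepsilon|a_0|)$ for $t\le\varepsilon t_*$, and $Z_j=t^{q+1}(a_1+O(\varepsilon|a_1|))$ for $t\ge t_*/\varepsilon$. At most two terms lie strictly between these two ranges, so one range contains $l$ consecutive terms. The claim follows after $N-1$ steps. □
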